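\documentclass[]{article}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.0cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theor}[defn]{Theorem}
\newtheorem{pro}[defn]{Proposition}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{coro}[defn]{Corollary}

\newcommand{\CS}{\mathcal{CS}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\skel}{\langle \W,\R,\D\rangle}
\newcommand{\fv}{\mathit{fv}}
\newcommand{\pa}{\mathit{par}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\gen}{\mathsf{gen}}
\newcommand{\jb}{\mathsf{b}}
\newcommand{\J}[2]{#1{:}_{#2}\,}
\newcommand{\folp}{\ensuremath{\mathsf{FOLP}}}
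\newcommand{\folpb}{\ensuremath{\mathsf{FOLPb}}}
\newcommand{\fojt}{\ensuremath{\mathsf{FOJT45}}}
\newcommand{\fosb}{\ensuremath{\mathsf{FOS4b}}}

\title{Exact completeness conditions for first-order justification logic\\ with constant domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fitting and Salvatore proved that the first-order logic of proofs with the Barcan Formula (\folpb) is complete for constant domain models, which may be taken to be fully explanatory, provided the constant specification is variant closed and axiomatically appropriate. We determine exactly which constant specifications and which skeletons (preordered frames with a domain) give strong completeness. For unrestricted models it holds with every constant specification, on every skeleton with an infinite domain. For fully explanatory models on a rooted skeleton, with sets of possibly open formulas evaluated at a root, it holds if and only if two conditions are met. Every axiom must have a provable justification in which its free variables are place-holders. And the frame must map p-morphically onto an infinite tree $T$, no larger than the domain, that branches $|T|$ ways at each node. When the frame or the domain is countable, the second condition says that the domain is infinite and the frame maps onto the infinite binary tree. We also give the corresponding classification for first-order $\mathsf{JT45}$.
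\end{abstract}

\section{Introduction}

In a justification logic the modal statement $\Box\varphi$ gives way to statements $\J{t}{}\varphi$, in which a term $t$ records a reason for $\varphi$. The subject began with Artemov's Logic of Proofs $\mathsf{LP}$, the explicit counterpart of $\mathsf{S4}$ \cite{Artemov01}. Its possible world semantics is due to Fitting \cite{Fitting05}: $\J{t}{}\varphi$ holds at a world when $\varphi$ is necessary there and $t$ is admitted as evidence for it. In general a formula may be necessary without having any justification. Models in which this never happens are called \emph{fully explanatory}. They are the models in which necessity really is the existence of a justification.

The first-order logic of proofs \folp\ was introduced by Artemov and Yavorskaya \cite{Artemov11}, and was given a semantics with monotonic domains in \cite{Fitting14}. Yavorskaya and Popova have since extended that semantics to a language with binding modalities \cite{YP}. Constant domains were treated by Fitting and Salvatore \cite{FS}, who added an explicit Barcan Formula to obtain the system \folpb. Their main theorem says that \folpb\ is complete for the class of all its constant domain models, if the constant specification is variant closed and axiomatically appropriate. Their canonical model is fully explanatory, and their argument applies to consistent sets of sentences as well as to single sentences \cite[Proposition 7.2, Theorems 8.3 and 8.5]{FS}. We know of no stronger completeness result for this system.

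Here we replace those sufficient conditions by necessary and sufficient ones, and we do so for each skeleton separately. By strong completeness we mean that every consistent set of formulas, free variables allowed, can be satisfied. There are two results for \folpb.

The first is that, for unrestricted models, neither hypothesis is needed. With any constant specification, strong completeness holds on a given skeleton exactly when its domain is infinite. For single formulas the models can even be made fully explanatory (Theorem~\ref{first}). This is the easier part. It adapts the one-world models known for $\mathsf{LP}$ \cite{Mkrtychev97} and for \folp\ \cite{Fitting14,Ghari16}.

The second, our main result, concerns strong completeness for fully explanatory models, at the roots of a class of rooted skeletons (Theorem~\ref{main}). This holds exactly when the system is \emph{internalizing} and the class contains a \emph{rich} skeleton. To be internalizing is strictly weaker than to have an axiomatically appropriate constant specification. A skeleton is rich if its frame maps p-morphically onto an infinite tree $T$ that branches $|T|$ ways at each node and is no larger than the domain. No bound is placed on the size of the skeletons. Thus the infinite binary tree with a countable domain suffices by itself, while there is a frame that suffices precisely when the domain has at least $2^{\aleph_0}$ elements. Richness also turns out to characterize the classes of rooted skeletons for which constant domain first-order $\mathsf{S4}$ is complete. In Section~\ref{other} we give the classification for first-order $\mathsf{JT45}$, and we determine which extensions of \folp\ are strongly complete for their fully explanatory constant domain models.

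The proof does not use the templates of \cite{FS}. We place maximally consistent sets on the nodes of a tree and enlarge them all together. The way sums and Barcan terms enter this process comes from \cite[Section 6]{FS}, and step-by-step constructions are familiar in quantified modal logic; see \cite{Shehtman18} and its references. For the converse we use a set of sentences that forces a p-morphism, in the spirit of Fine's frame formulas \cite{Fine74}.

\section{\textsf{FOLPb}: Language and axiom system}

We recall the syntax of \cite{FS}, and then isolate the two properties of a proof system on which our results turn.

\begin{defn}[Language]
There are countably infinite supplies of individual variables, justification variables $p$, justification constants $c$, and predicate symbols of each arity. There is no equality. Terms and formulas are given by
\begin{align*}
t &::= p \mid c \mid (t\cdot t) \mid (t+t) \mid {!t} \mid \jb(t) \mid \gen_x(t)\;,\\
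\varphi &::= Px_1\dots x_n \mid \bot \mid (\varphi\to\varphi) \mid \forall x\varphi \mid \J{t}{X}\varphi\;,
\end{align*}
with $X$ a finite set of individual variables. In $\J{t}{X}\varphi$ the occurrences in $X$ are free, and a free occurrence of $x$ in $\varphi$ stays free just when $x\in X$. So the set of free variables $\fv(\J{t}{X}\varphi)$ is $X$. An empty subscript is omitted, and $Xy$ stands for $X\cup\{y\}$, with $y\notin X$.
\end{defn}

The members of $X$ are the \emph{place-holders} of $\J{t}{X}\varphi$. Substitution acts on free occurrences only, and leaves terms alone. A variable $y$ is free for $x$ in $\J{t}{X}\varphi$ if it is free for $x$ in $\varphi$, and belongs to $X$ in case it belongs to $\fv(\varphi)$. As with quantifiers, we understand this proviso to apply only when there is something to substitute for, that is, when $x\in X$.

\begin{defn}[Axiom system]
The axioms and rules of \folpb\ are the following.
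\begin{center}
\begin{tabular}{ll}
\textbf{A1} & Classical axioms of first-order logic\\
\textbf{A2} & $\J{t}{Xy}\varphi\to\J{t}{X}\varphi$, where $y\notin\fv(\varphi)$\\
\textbf{A3} & $\J{t}{X}\varphi\to\J{t}{Xy}\varphi$\\
\textbf{B1} & $\J{t}{X}\varphi\to\varphi$\\
\textbf{B2} & $\J{t}{X}(\varphi\to\psi)\to(\J{r}{X}\varphi\to\J{(t\cdot r)}{X}\psi)$\\
\textbf{B3} & $\J{t}{X}\varphi\to\J{(t+r)}{X}\varphi$ and $\J{r}{X}\varphi\to\J{(t+r)}{X}\varphi$\\
\textbf{B4} & $\J{t}{X}\varphi\to\J{{!t}}{X}\J{t}{X}\varphi$\\
\textbf{B5} & $\J{t}{X}\varphi\to\J{\gen_x(t)}{X}\forall x\varphi$, where $x\notin X$\\
\textbf{Bb} & $\forall y\,\J{t}{Xy}\varphi\to\J{\jb(t)}{X}\forall y\varphi$\\
\textbf{R1} & From $\varphi$ and $\varphi\to\psi$ infer $\psi$\\
\textbf{R2} & From $\varphi$ infer $\forall x\varphi$
\end{tabular}
\end{center}
A \emph{constant specification} $\CS$ is any set of formulas $\J{c}{}\psi$ with $\psi$ an axiom. By $\folpb_\CS$ we mean the set of formulas provable when the members of $\CS$ may be used along with the axioms.
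\end{defn}

Most of our work does not depend on the particular system.

\begin{defn}[Logic]
Consider a language as above, except that $\jb$ may be absent and countably many other term operations may be present. A \emph{logic} is a set $L$ of its formulas that contains all instances of \textbf{A1}--\textbf{A3} and \textbf{B1}--\textbf{B5} and is closed under \textbf{R1} and \textbf{R2}. A set of formulas is \emph{consistent} if there is no finite conjunction $\gamma$ of its members with $\neg\gamma\in L$.
\end{defn}

\begin{defn}[Internalizing; Barcan terms]
A logic $L$ is \emph{internalizing} if for each $\varphi\in L$ there is a term $t$ with $\J{t}{\fv(\varphi)}\varphi\in L$. It \emph{has Barcan terms} if for each term $t$ and formula $\forall y\varphi$ there is a term $r$ such that $\forall y\,\J{t}{Xy}\varphi\to\J{r}{X}\forall y\varphi$ is in $L$, where $X=\fv(\forall y\varphi)$.
\end{defn}

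Of course $\folpb_\CS$ always has Barcan terms. Whether it is internalizing can be checked on the axioms.

\begin{pro}\label{axiomsuffice}
$\folpb_\CS$ is internalizing iff for each axiom $\psi$ there is a term $t$ such that $\J{t}{\fv(\psi)}\psi$ is provable in it.
\end{pro}

\begin{proof}
One direction is trivial, and the other is by induction on proofs. A member $\J{c}{}\psi$ of $\CS$ is closed, and is justified by $!c$ by \textbf{B4}. For \textbf{R1}, use \textbf{A3} to give both premises the same subscript, apply \textbf{B2}, and delete the superfluous variables by \textbf{A2}. For \textbf{R2}, let $\J{t}{\fv(\varphi)}\varphi$ be provable and let $X=\fv(\forall y\varphi)$. Then $\J{t}{Xy}\varphi$ is provable, using \textbf{A3} if $y\notin\fv(\varphi)$. Now \textbf{R2} and \textbf{Bb} give $\J{\jb(t)}{X}\forall y\varphi$.
\end{proof}

In \cite{FS}, $\CS$ is required to be \emph{axiomatically appropriate} (each axiom is assigned a constant) and \emph{variant closed} (the assignment is invariant under one-to-one renaming of free variables). The first condition makes $\folpb_\CS$ internalizing, by \textbf{A3}. The converse fails. Let $\psi(x)$ be the axiom $\J{p}{\{x\}}P(x)\to P(x)$, and assign $c$ to every axiom except this one. For $y\neq x$ we have $\J{c}{}\psi(y)$, hence $\J{c}{\{y\}}\psi(y)$, and by substitution $\J{c}{\{x\}}\psi(x)$. So the system is internalizing, though its constant specification has neither property.

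There is a further reason to do without variant closure. Renaming the free variable in the axiom $\J{p}{}P(x)\to\J{p}{\{x\}}P(x)$ gives $\J{p}{}P(x)\to\J{p}{\{y\}}P(y)$, which is not an axiom. Thus variant closure has to be read with some restriction if it is to be compatible with axiomatic appropriateness. This issue will not arise for us.

\section{Semantics}

\begin{defn}[Skeleton]
A \emph{frame} $\langle\W,\R\rangle$ is a non-empty set with a reflexive and transitive relation. A \emph{skeleton} $\skel$ is a frame together with a non-empty \emph{domain} $\D$. A \emph{root} is a world from which all worlds are accessible, and a skeleton is \emph{rooted} if it has one. A \emph{p-morphism} from $\langle\W,\R\rangle$ onto $\langle\W',\R'\rangle$ is a surjection $f$ such that $w\R v$ implies $f(w)\R'f(v)$, and $f(w)\R'u$ implies that $u=f(v)$ for some $v$ with $w\R v$.
\end{defn}

\begin{defn}[$C$-formulas]
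Let $C$ be a set of objects other than variables; we call them \emph{parameters}. A \emph{$C$-formula} results from a formula by substituting members of $C$ for some of its free variables. It is \emph{closed} if no variable is free in it. We write $\pa(\varphi)$ for the set of parameters in $\varphi$, and we put
\[
[t]\varphi \;=\; \J{t}{\pa(\varphi)}\varphi\;.
\]
A \emph{valuation} $\nu$ maps the individual variables to parameters, and $\varphi^\nu$ is the result of substituting $\nu(x)$ for each free variable $x$ of $\varphi$. The formulas $\varphi^\nu$ with $\nu$ into $C$ are the \emph{closed instances} of $\varphi$ over $C$.
\end{defn}

In any subformula $\J{t}{X}\psi$ of a $C$-formula we have $\pa(\psi)\subseteq X$. Also, $[t]\varphi$ is closed even when $\varphi$ is not.

\begin{defn}[Fitting models]
A \emph{Fitting model} $\M$ on the skeleton $\skel$ assigns an $n$-ary relation $\I(P,w)$ on $\D$ to each $n$-ary $P$ and each world $w$, and a set $\E(t,\varphi)\subseteq\W$ to each term $t$ and $\D$-formula $\varphi$, subject to the following.
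\begin{itemize}
\item[] \textbf{$\cdot$ Condition} $\E(t,\varphi\to\psi)\cap\E(r,\varphi)\subseteq\E(t\cdot r,\psi)$.
\item[] \textbf{$+$ Condition} $\E(t,\varphi)\cup\E(r,\varphi)\subseteq\E(t+r,\varphi)$.
\item[] \textbf{$!$ Condition} $\E(t,\varphi)\subseteq\E({!t},\J{t}{X}\varphi)$ for finite $X$ with $\pa(\varphi)\subseteq X\subseteq\D$.
\item[] \textbf{$\R$ Closure Condition} $\E(t,\varphi)$ is closed upward under $\R$.
\item[] \textbf{Instantiation Condition} $\E(t,\varphi(x))\subseteq\E(t,\varphi(a))$ for $a\in\D$.
\item[] \textbf{$\gen_x$ Condition} $\E(t,\varphi)\subseteq\E(\gen_x(t),\forall x\varphi)$.
\end{itemize}
It \emph{meets} $\CS$ if $\E(c,\psi)=\W$ for all $\J{c}{}\psi\in\CS$. It is a \emph{model for} $\folpb_\CS$ if it meets $\CS$ and also satisfies the
\begin{itemize}
\item[] \textbf{$\jb$ Condition} $\bigcap_{a\in\D}\E(t,\varphi(a))\subseteq\E(\jb(t),\forall y\varphi(y))$.
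\end{itemize}
\end{defn}

\begin{defn}[Truth]\label{truth}
For closed $\D$-formulas, $\M,w\Vdash\varphi$ has the classical clauses for atoms, $\bot$, $\to$ and $\forall$, with quantifiers ranging over $\D$. Further, $\M,w\Vdash\J{t}{X}\psi$ iff
\begin{enumerate}[(a)]
\item $w\in\E(t,\psi)$, and
\item every closed instance of $\psi$ over $\D$ is true at every $v$ with $w\R v$.
\end{enumerate}
A formula is \emph{valid} in $\M$ if its closed instances are true at all worlds. A set $\Phi$ of formulas is \emph{satisfied} at $w$ if there is a valuation $\nu$ into $\D$ such that $\M,w\Vdash\varphi^\nu$ for all $\varphi\in\Phi$.
\end{defn}

\begin{defn}[Explanatory completeness]\label{explcomp}
$\M$ is \emph{fully explanatory} if, whenever a closed $\D$-formula $\varphi$ is true at all worlds accessible from $w$, there is a term $t$ with $\M,w\Vdash[t]\varphi$. Let $\K$ be a class of rooted skeletons. We call $\folpb_\CS$ \emph{explanatorily complete over} $\K$ if every consistent set of formulas is satisfied at a root of some fully explanatory model for $\folpb_\CS$ whose skeleton is in $\K$.
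\end{defn}

Restricting a model to the worlds accessible from a given one preserves the evidence conditions, truth, and full explanatoriness. So for a class of skeletons closed under such restrictions, the class of all skeletons for instance, nothing is lost by looking only at rooted members and at their roots.

\section{Soundness}

Soundness is already known in full generality.

\begin{theor}[Soundness {\cite[Theorem 4.1]{FS}}]\label{sound}
For any constant specification $\CS$, each member of $\folpb_\CS$ is valid in every model for $\folpb_\CS$.
\end{theor}

We will use this to show that certain sets are consistent whatever $\CS$ may be. Start with a constant domain Kripke model, that is, a skeleton with an interpretation $\I$. Define truth as in Definition~\ref{truth} but without clause (a), and then let $\E(t,\psi)$ be the set of worlds at which (b) holds. Restoring (a) now changes nothing. We call the result a \emph{modal model}.

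\begin{lemma}\label{modal}
A modal model is a fully explanatory model for $\folpb_\CS$, for every $\CS$.
\end{lemma}

\begin{proof}
The $!$ and $\R$ Closure Conditions follow from transitivity. The other evidence conditions, and full explanatoriness, are immediate from the definition of $\E$. By Theorem~\ref{sound} for the empty constant specification every axiom $\psi$ is valid, and so $\E(c,\psi)=\W$ for every $c$.
\end{proof}

At the other extreme, making every $\E(t,\psi)$ empty gives a model for $\folpb_\emptyset$. So $\folpb_\emptyset$ is not internalizing.

\section{Language Extension}

Throughout this section and the next two, $L$ is a fixed logic. A Henkin argument needs a notion of provability for formulas with parameters. In \cite{FS} this is obtained by enlarging the axiom system and the constant specification, and that is where variant closure is used. We leave both as they are, and take substitution instances of theorems.

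\begin{defn}[Variable form]
A \emph{variable form} of a $C$-formula $\varphi$ is obtained by replacing its parameters with distinct variables that do not occur in $\varphi$. We write $\vdash\varphi$ if some variable form of $\varphi$ belongs to $L$.
\end{defn}

If $\pi$ maps parameters to parameters, $\pi\varphi$ is the result of replacing each $a$ in $\varphi$ by $\pi(a)$, subscripts included. Note that $\pi([t]\varphi)=[t]\pi\varphi$.

\begin{lemma}\label{param}\leavevmode
\begin{enumerate}
\item If $\vdash\varphi$, then all variable forms of $\varphi$ belong to $L$.
\item If $\varphi$ results from some $\theta\in L$ by substituting parameters for free variables, then $\vdash\varphi$. In particular, $\vdash\varphi$ implies $\vdash\pi\varphi$.
\item The classical axioms, including $\forall x\varphi(x)\to\varphi(a)$, and the rules \textbf{R1} and \textbf{R2} hold for $\vdash$.
\item Let $\gamma$ and $\forall x\varphi(x)$ be closed and not contain $a$. If $\vdash\gamma\to\varphi(a)$, then $\vdash\gamma\to\forall x\varphi(x)$.
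\end{enumerate}
\end{lemma}

\begin{proof}
By \textbf{R2}, \textbf{A1} and \textbf{R1}, $L$ is closed under substituting $z$ for $x$ when $z$ is free for $x$. This proviso is met whenever $z$ has no bound occurrence in the formula.

1. We can pass from one variable form to another by such substitutions, going through a third form whose variables are entirely new.

2. For each parameter $a$ of $\varphi$ choose a new variable $z_a$. In $\theta$, substitute $z_a$ for each variable that was replaced by $a$. The result is in $L$ and is a variable form of $\varphi$.

3. Use the same new variables for all the formulas involved. Classical axioms become classical axioms, and applications of the rules remain so.

4. Passing to a variable form, we have $\gamma'\to\varphi'(z)\in L$, where $z$ is new and $x$ is not free in $\gamma'$. The variable $z$ stands exactly where $x$ was free in $\varphi$, so $x$ is free for it. Hence $\gamma'\to\varphi'(x)\in L$, and so $\gamma'\to\forall x\varphi'(x)\in L$.
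\end{proof}

\begin{lemma}\label{facts}
Let $\varphi,\psi$ be $C$-formulas, $a\in C$, and $X$ finite with $\pa(\varphi)\subseteq X\subseteq C$.
\begin{enumerate}
\item $\vdash\J{t}{X}\varphi\leftrightarrow[t]\varphi$.
\item $\vdash[t]\varphi(x)\to[t]\varphi(a)$.
\item $\vdash[t](\varphi\to\psi)\to([r]\varphi\to[t\cdot r]\psi)$ and $\vdash([t]\varphi\vee[r]\varphi)\to[t+r]\varphi$.
\item $\vdash[t]\varphi\to\varphi$, $\;\vdash[t]\varphi\to[{!t}]\,\J{t}{X}\varphi$, and $\vdash[t]\varphi\to[\gen_x(t)]\forall x\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace the parameters by new variables. Then item 1 follows from \textbf{A2} and \textbf{A3}. For item 2, let $\varphi'$ be the variable form of $\varphi$, and let $Z$ be the set of new variables in it. In the axiom $\J{t}{Z}\varphi'\to\J{t}{Zx}\varphi'$, the variable $x$ is free only in the consequent. Restore the parameters, substitute $a$ for $x$, and use Lemma~\ref{param}.2. Items 3 and 4 follow from \textbf{B1}--\textbf{B5}, with item 1 to adjust subscripts.
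\end{proof}

\begin{defn}[Maximally consistent sets]
Consistency for sets of closed $C$-formulas is defined using $\vdash$. Let $\MC(C)$ be the collection of maximally consistent sets of closed $C$-formulas. Call $\Gamma\in\MC(C)$ \emph{witnessed} if $\neg\forall x\varphi(x)\in\Gamma$ implies that $\neg\varphi(a)\in\Gamma$ for some $a\in C$. For $\Gamma,\Delta\in\MC(C)$ put
\[
\Gamma^\#=\{\varphi \mid \varphi\text{ is closed and }[t]\varphi\in\Gamma\text{ for some }t\}\;,
\qquad
\Gamma\preceq\Delta\;\text{ iff }\;\Gamma^\#\subseteq\Delta\;.
\]
\end{defn}

Consistency does not depend on the ambient set $C$, and by Zorn's Lemma each consistent set of closed $C$-formulas extends to a member of $\MC(C)$. If $C\subseteq C'$ and $\Gamma'\in\MC(C')$ includes $\Gamma\in\MC(C)$, then the $C$-formulas in $\Gamma'$ are exactly the members of $\Gamma$.

\begin{lemma}\label{mcs}\leavevmode
\begin{enumerate}
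\item If $\Gamma\preceq\Delta$ and $[t]\varphi\in\Gamma$, then $[t]\varphi\in\Delta$. The relation $\preceq$ is reflexive and transitive.
\item If $\neg\forall x\varphi(x)\in\Gamma\in\MC(C)$ and $a\notin C$, then $\Gamma\cup\{\neg\varphi(a)\}$ is consistent.
\item If $\Phi$ is a consistent set of formulas and $\nu$ is a one-to-one valuation, then $\Phi^\nu=\{\varphi^\nu\mid\varphi\in\Phi\}$ is consistent.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By Lemma~\ref{facts}.4 we have $[{!t}][t]\varphi\in\Gamma$, so $[t]\varphi\in\Gamma^\#$. This gives the first claim, and transitivity with it. Reflexivity holds since $\vdash[t]\varphi\to\varphi$.

2. This follows from Lemma~\ref{param}.4.

3. Suppose $\vdash\neg\gamma^\nu$ for a conjunction $\gamma$ of members of $\Phi$. In a variable form of $\neg\gamma^\nu$, the variable that replaces $\nu(x)$ stands exactly where $x$ was free in $\gamma$. Substituting the original variables back gives $\neg\gamma\in L$, a contradiction.
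\end{proof}

\section{Labelings}

We want models on skeletons that are given in advance. So instead of taking maximally consistent sets to be worlds, we attach them to worlds.

\begin{defn}[Labeling]
A \emph{labeling} of a frame $\langle\W,\R\rangle$ \emph{over} a non-empty set $C$ assigns some $\Gamma_w\in\MC(C)$ to each $w$, in such a way that $w\R v$ implies $\Gamma_w\preceq\Gamma_v$. It is \emph{witnessed} if every $\Gamma_w$ is. It is \emph{explanatory} if for each $w$ and each closed $C$-formula $\varphi\notin\Gamma_w^\#$ there is a $v$ with $w\R v$ and $\varphi\notin\Gamma_v$. It \emph{covers} a set $\Phi$ of formulas at $w$ if $\Phi^\nu\subseteq\Gamma_w$ for some valuation $\nu$ into $C$.
\end{defn}

\begin{lemma}[Truth lemma]\label{truthlemma}
Given a witnessed labeling of $\langle\W,\R\rangle$ over $\D$, put
\[
\I(P,w)=\{\vec a\mid P(\vec a)\in\Gamma_w\}\;,\qquad \E(t,\varphi)=\{w\mid[t]\varphi\in\Gamma_w\}\;.
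\]
This defines a Fitting model $\M$ on $\skel$ such that $\M,w\Vdash\varphi$ iff $\varphi\in\Gamma_w$, for all closed $\D$-formulas $\varphi$. Every member of $L$ is valid in $\M$. If the labeling is explanatory, $\M$ is fully explanatory. If $L=\folpb_\CS$, then $\M$ is a model for $\folpb_\CS$.
\end{lemma}

\begin{proof}
The $\R$ Closure Condition holds by Lemma~\ref{mcs}.1, and the other five conditions on Fitting models hold by Lemma~\ref{facts}.

The equivalence is proved by induction on the number of logical operators in $\varphi$. The classical cases are as usual, since the labels are witnessed. Consider a closed $\J{t}{X}\psi$. If it is true at $w$, then $[t]\psi\in\Gamma_w$ by clause (a), so $\J{t}{X}\psi\in\Gamma_w$ by Lemma~\ref{facts}.1. Conversely, let $\J{t}{X}\psi\in\Gamma_w$. Then $[t]\psi\in\Gamma_w$, which is (a). If $\psi'$ is a closed instance of $\psi$, then $[t]\psi'\in\Gamma_w$ by Lemma~\ref{facts}.2. So $\psi'\in\Gamma_v$ whenever $w\R v$, and (b) follows by the induction hypothesis.

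The members of $L$ are valid by Lemma~\ref{param}.2. If the labeling is explanatory and a closed $\varphi$ is true at all worlds accessible from $w$, then $\varphi\in\Gamma_w^\#$, so some $[t]\varphi$ is true at $w$.

Finally let $L=\folpb_\CS$. Each member of $\CS$ lies in every label, so $\M$ meets $\CS$. For the $\jb$ Condition, suppose $[t]\varphi(a)\in\Gamma_w$ for all $a\in\D$, and let $X=\pa(\varphi(y))$. By Lemma~\ref{facts}.1, every instance $\J{t}{X\cup\{a\}}\varphi(a)$ of $\J{t}{Xy}\varphi(y)$ is in $\Gamma_w$. As $\Gamma_w$ is witnessed, it contains $\forall y\,\J{t}{Xy}\varphi(y)$. By \textbf{Bb} it contains $[\jb(t)]\forall y\varphi(y)$.
\end{proof}

\begin{lemma}[Pullback]\label{pullback}
Let $(\Gamma_u)_{u\in\W'}$ be a witnessed labeling of $\langle\W',\R'\rangle$ over $C$. Let $f$ be a p-morphism from $\langle\W,\R\rangle$ onto $\langle\W',\R'\rangle$, and let $\pi$ map $\D$ onto $C$. Then
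\[
\Delta_w=\{\varphi\mid\varphi\text{ is a closed $\D$-formula and }\pi\varphi\in\Gamma_{f(w)}\}
\]
defines a witnessed labeling of $\langle\W,\R\rangle$ over $\D$. It is explanatory if the original labeling is, and it covers at $w$ whatever the original covers at $f(w)$.
\end{lemma}

\begin{proof}
$\Delta_w$ is consistent by Lemma~\ref{param}.2, and contains one of $\varphi,\neg\varphi$ for each closed $\varphi$. It is witnessed because $\pi$ is onto. Since $\pi([t]\varphi)=[t]\pi\varphi$, we have $\varphi\in\Delta_w^\#$ iff $\pi\varphi\in\Gamma_{f(w)}^\#$. So the first clause in the definition of p-morphism shows that we have a labeling, and the second shows that being explanatory is preserved. For covering, replace $\nu$ by a valuation $\nu'$ with $\pi\circ\nu'=\nu$.
\end{proof}

This is already enough for completeness with no assumption on the constant specification.

\begin{theor}[Completeness for \folpb]\label{first}
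Let $\CS$ be any constant specification and $\skel$ any skeleton. The following are equivalent, where consistency and models refer to $\folpb_\CS$.
\begin{enumerate}
\item $\D$ is infinite.
\item Every consistent set of formulas is satisfied in a model on $\skel$.
\item Every consistent set of formulas from which some justification variable is absent is satisfied in a fully explanatory model on $\skel$.
\item Every consistent sentence is satisfied in a model on $\skel$.
\end{enumerate}
\end{theor}

\begin{proof}
(1 $\Rightarrow$ 2) Let $\Phi$ be consistent. By items 2 and 3 of Lemma~\ref{mcs}, the usual Henkin construction gives a countable $C$ and a witnessed $\Gamma\in\MC(C)$ that includes some $\Phi^\nu$. Since $\Gamma\preceq\Gamma$, this is a labeling of the one-point frame. Every frame maps p-morphically onto that frame, and $\D$ maps onto $C$. Apply Lemmas~\ref{pullback} and~\ref{truthlemma}.

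(2 $\Rightarrow$ 3) Let $\M$ satisfy $\Phi$, and let $p$ be absent from $\Phi$. Put $\E'(t,\varphi)=\W$ if $p$ occurs in $t$, and $\E'(t,\varphi)=\E(t,\varphi)$ otherwise. In each evidence condition, the terms in the hypothesis are subterms of the term in the conclusion. So the condition holds trivially for $\E'$ if the latter term contains $p$, and is inherited from $\E$ if it does not. The new model still meets $\CS$. Formulas without $p$ keep their truth values, so $\Phi$ is still satisfied. And $[p]\varphi$ is true at $w$ whenever the closed formula $\varphi$ is true at all worlds accessible from $w$.

(3 $\Rightarrow$ 4) This is trivial.

(4 $\Rightarrow$ 1) The classical sentence describing a strict linear order with no last element is consistent, by Lemma~\ref{modal} and Theorem~\ref{sound}. It can be satisfied only if $\D$ is infinite.
\end{proof}

\section{Using Trees For Henkin-Like Constructions}

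The spare variable in Theorem~\ref{first} is not available for a set such as $\{\neg\J{t}{}\varphi\mid t\text{ a term}\}$. In a fully explanatory model this set calls for an accessible world where $\varphi$ fails. That world needs witnesses, and since the domain is constant, every other world must then take account of them. We will show that an enlargement of one label can be passed along $\preceq$ in either direction. On a tree it can then be passed to all labels without conflict.

In this section we assume that \emph{$L$ is internalizing and has Barcan terms}.

\begin{lemma}\label{sharp}
Let $\varphi,\psi$ be closed $C$-formulas and let $\Gamma\in\MC(C)$.
\begin{enumerate}
\item If $\vdash\varphi\to\psi$, then for each $t$ there is an $r$ with $\vdash[t]\varphi\to[r]\psi$.
\item If $\Gamma^\#\cup\{\neg\varphi\}$ is inconsistent, then $\varphi\in\Gamma^\#$.
\end{enumerate}
\end{lemma}

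\begin{proof}
Suppose $\chi$ is closed and $\vdash\chi$. The free variables of a variable form of $\chi$ are just those that replace its parameters. So internalizing that form and using Lemma~\ref{param}.2, we get $\vdash[q]\chi$ for some term $q$. Item 1 now follows by Lemma~\ref{facts}.3. For the same reasons $\Gamma^\#$ contains all provable closed $C$-formulas and is closed under modus ponens, which gives item 2.
\end{proof}

\begin{pro}[Amalgamation]\label{amalg}
Let $C\subseteq C'$, and let $\Gamma\preceq\Delta$ in $\MC(C)$.
\begin{enumerate}
\item For each $\Gamma'\in\MC(C')$ including $\Gamma$ there is a $\Delta'\in\MC(C')$ including $\Delta$ with $\Gamma'\preceq\Delta'$.
\item For each $\Delta'\in\MC(C')$ including $\Delta$ there is a $\Gamma'\in\MC(C')$ including $\Gamma$ with $\Gamma'\preceq\Delta'$.
\end{enumerate}
\end{pro}

\begin{proof}
Part 1: We need $(\Gamma')^\#\cup\Delta$ to be consistent. If it is not, then by Lemma~\ref{sharp}.2 there are $\delta\in\Delta$ and $t$ with $[t]\neg\delta\in\Gamma'$. This is a $C$-formula, so it is in $\Gamma$. Hence $\neg\delta\in\Delta$, a contradiction.
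\medskip

Part 2: We first show the following, for $\gamma\in\Gamma$, closed $C'$-formulas $\varphi$, and all terms $t$:
\begin{equation}\label{claim}
\text{if }\vdash\gamma\to[t]\varphi,\text{ then }\varphi\in\Delta'\;.
\end{equation}
Use induction on the number of parameters of $\varphi$ outside $C$. If there are none, then $[t]\varphi\in\Gamma$, so $\varphi\in\Delta\subseteq\Delta'$. Otherwise let $a$ be one of them, let $\psi(y)$ result from $\varphi$ by replacing $a$ with a new variable $y$, and let $X=\pa(\psi)$. The instance of $\J{t}{Xy}\psi(y)$ at $a$ is $[t]\varphi$. So $\vdash\gamma\to\forall y\,\J{t}{Xy}\psi(y)$ by Lemma~\ref{param}.4. Since $L$ has Barcan terms, $\vdash\gamma\to[r]\forall y\psi(y)$ for some $r$. By the induction hypothesis $\forall y\psi(y)\in\Delta'$, and so $\varphi\in\Delta'$.

Now consider the set
\[
\Gamma\cup\{\neg[t]\varphi\mid t\text{ is a term, and $\varphi$ is a closed $C'$-formula not in }\Delta'\}\;.
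\]
If it is inconsistent, then $\vdash\gamma\to([t_1]\varphi_1\vee\dots\vee[t_n]\varphi_n)$ for some $\gamma\in\Gamma$, some $n\geq1$, and some $\varphi_i\notin\Delta'$. Let $\varphi=\varphi_1\vee\dots\vee\varphi_n$, so that $\varphi\notin\Delta'$. Lemma~\ref{sharp}.1 gives terms $r_i$ with $\vdash[t_i]\varphi_i\to[r_i]\varphi$. Then $\vdash\gamma\to[r_1+\dots+r_n]\varphi$ by Lemma~\ref{facts}.3, contrary to (\ref{claim}). So the set is consistent, and any extension of it in $\MC(C')$ will serve as $\Gamma'$.
\end{proof}

\begin{defn}[Full tree]
A \emph{tree} is a partial order $\langle T,\leq\rangle$ with a least element, its root, in which the predecessors of each node are linearly ordered. They need not be well ordered. A tree $T$ is \emph{full} if it is infinite and each node $s$ has a set $B_s$ of $|T|$ nodes strictly above it, such that every common lower bound of two distinct members of $B_s$ is $\leq s$.
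\end{defn}

For example, if $\lambda$ is an infinite cardinal, the tree $\lambda^{<\omega}$ of finite sequences from $\lambda$ is full; take $B_s$ to be the set of immediate successors of $s$. Fullness is used through the following fact.

\begin{lemma}[Fresh branch]\label{fresh}
Let $T$ be a full tree, $s\in T$, and $S\subseteq T$ with $|S|<|T|$. There is a node $u>s$ such that every member of $S$ comparable with $u$ is $\leq s$. In particular, no member of $S$ is $\geq u$.
\end{lemma}

\begin{proof}
Distinct $u,u'\in B_s$ are incomparable, since otherwise one of them would be a common lower bound. Suppose $v$ is comparable with both. If $v$ were above either of them, then $u$ and $u'$ would be comparable, by transitivity or because the predecessors of $v$ form a chain. So $v$ is below both, and $v\leq s$. Thus each $v\in S$ with $v\not\leq s$ rules out at most one member of $B_s$, and some member is left.
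\end{proof}

We regard subsets of a tree as frames under $\leq$. A labeling $(\Gamma'_s)$ of $S'$ over $C'$ \emph{extends} a labeling $(\Gamma_s)$ of $S$ over $C$ if $S\subseteq S'$, $C\subseteq C'$, and $\Gamma_s\subseteq\Gamma'_s$ for all $s\in S$.

\begin{pro}[Extension]\label{extension}
Let $T$ be a tree, let $S\subseteq S'\subseteq T$ with the root in $S$, and let $C\subseteq C'$. Let $(\Gamma_s)$ be a labeling of $S$ over $C$, let $s_0\in S$, and let $\Gamma_{s_0}\subseteq\Theta\in\MC(C')$. Then $(\Gamma_s)$ extends to a labeling $(\Gamma'_s)$ of $S'$ over $C'$ with $\Gamma'_{s_0}=\Theta$.
\end{pro}

\begin{proof}
Give $\MC(C')$ the Stone topology, whose basic open sets are the sets $\{\Gamma\mid\varphi\in\Gamma\}$. It is compact, and so is the product $\MC(C')^{S'}$. We seek a point of the product that meets the requirements
\[
\Gamma'_{s_0}=\Theta\;,\qquad \Gamma_s\subseteq\Gamma'_s\quad(s\in S)\;,\qquad \Gamma'_s\preceq\Gamma'_u\quad(s\leq u\text{ in }S')\;.
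\]
Each requirement defines a closed set. For the last kind, note that it fails just when $[t]\varphi\in\Gamma'_s$ and $\neg\varphi\in\Gamma'_u$ for some $t$ and some closed $\varphi$. So it is enough to meet finitely many requirements at a time.

Given finitely many, let $S_0$ consist of the root, $s_0$, and the members of $S$ that they mention. Join each member of $S_0$ other than the root to its immediate predecessor in $S_0$. The resulting finite graph is connected and has no cycles. Put $\Gamma'_{s_0}=\Theta$ and work outward from $s_0$, one edge at a time, using part 1 of Proposition~\ref{amalg} when moving up and part 2 when moving down. Each node is reached once. As $\preceq$ is transitive, we obtain a labeling of $S_0$ over $C'$ with $\Gamma_s\subseteq\Gamma'_s$ for all $s\in S_0$.

Finally, give each remaining $u\in S'$ the label of the greatest member of $S_0$ below $u$. That member depends monotonically on $u$, and $\preceq$ is reflexive. So this is a labeling of $S'$, and it meets the given requirements.
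\end{proof}

\begin{theor}[Model existence]\label{existence}
Let $L$ be an internalizing logic with Barcan terms, $T$ a full tree, and $\Phi$ a consistent set of formulas. Then $T$ has a witnessed explanatory labeling, over a set of cardinality $|T|$, that covers $\Phi$ at the root.
\end{theor}

\begin{proof}
Let $\lambda=|T|$. Take a one-to-one valuation $\nu$ with range $C_0$, and further distinct parameters $d_\alpha$ for $\alpha<\lambda$. Put $C_\alpha=C_0\cup\{d_\beta\mid\beta<\alpha\}$ for $\alpha\leq\lambda$. There are $\lambda$ pairs consisting of a node and a closed $C_\lambda$-formula. List them as $\langle s_\alpha,\varphi_\alpha\rangle$, $\alpha<\lambda$, so that each pair appears $\lambda$ times, and hence at arbitrarily late stages.

For $\alpha\leq\lambda$ we construct a labeling over $C_\alpha$ of a set $S_\alpha\subseteq T$, extending all the earlier labelings. We write $\Gamma_s$ for the current label of $s$. Each step adds at most two nodes, so fewer than $\lambda$ nodes are labeled at any time before stage $\lambda$.

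Let $S_0$ consist of the root, labeled by an extension of $\Phi^\nu$ in $\MC(C_0)$; see Lemma~\ref{mcs}.3. At a limit stage take the union of the sets of nodes, and at each node the union of its labels. This is a labeling because a formula contains only finitely many parameters. To pass from $\alpha$ to $\alpha+1$, write $s=s_\alpha$ and $\varphi=\varphi_\alpha$, and make three moves.
\begin{enumerate}[(i)]
\item Extend the labeling to $S_\alpha\cup\{s\}$, still over $C_\alpha$, by Proposition~\ref{extension}.
\item If $\varphi$ is a $C_\alpha$-formula and $\varphi\notin\Gamma_s^\#$, use Lemma~\ref{sharp}.2 to find $\Delta\in\MC(C_\alpha)$ including $\Gamma_s^\#\cup\{\neg\varphi\}$. Apply Lemma~\ref{fresh} to $s$ and the set of labeled nodes, and label the resulting node $u$ by $\Delta$. Every other labeled node $v$ comparable with $u$ satisfies $v\leq s$, so that $\Gamma_v\preceq\Gamma_s\preceq\Delta$. Hence we still have a labeling.
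\item Choose $\Theta\in\MC(C_{\alpha+1})$ including $\Gamma_s$. If $\varphi$ has the form $\forall x\psi(x)$ and $\neg\varphi\in\Gamma_s$, choose it to contain $\neg\psi(d_\alpha)$, as Lemma~\ref{mcs}.2 permits. By Proposition~\ref{extension}, extend to a labeling of the same nodes over $C_{\alpha+1}$ in which $s$ has the label $\Theta$.
\end{enumerate}

By (i), $S_\lambda=T$. Consider a node $s$ and a closed $C_\lambda$-formula $\varphi$. The pair $\langle s,\varphi\rangle$ is treated at some stage $\alpha$ at which $\varphi$ is a $C_\alpha$-formula. If $\varphi\notin\Gamma_s^\#$ for the final label of $s$, the same was true at that stage, and (ii) put $\neg\varphi$ into the label of a node above $s$. If $\varphi$ is universal and $\neg\varphi$ belongs to the final label of $s$, it belonged to the label at that stage, and (iii) supplied a witness. So the final labeling is explanatory and witnessed.
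\end{proof}

The countability of the language was used only to count the pairs $\langle s_\alpha,\varphi_\alpha\rangle$. So the theorem holds, with the same proof, for vocabularies of any cardinality up to $|T|$. For $\mathsf{S4}$ with the Barcan Formula, strong completeness in uncountable languages can be found in \cite{Mortimer74}.

\section{Fully Explanatory Models}

We now show that the assumptions of the previous section cannot be avoided. We begin with those on the logic.

\begin{pro}\label{necessary}
Let $L$ be a logic. Suppose that every consistent set of formulas is satisfied in some fully explanatory Fitting model in which all members of $L$ are valid. Then $L$ is internalizing and has Barcan terms.
\end{pro}

\begin{proof}
Let $\varphi\in L$ and $X=\fv(\varphi)$. In a model of the stated kind each $\varphi^\nu$ is true everywhere. So at each world some $[t]\varphi^\nu$ is true, and this formula is $(\J{t}{X}\varphi)^\nu$. Hence $\{\neg\J{t}{X}\varphi\mid t\text{ a term}\}$ is satisfied in no such model, and must be inconsistent. Thus $L$ contains a disjunction $\J{t_1}{X}\varphi\vee\dots\vee\J{t_n}{X}\varphi$, and by \textbf{B3} it contains $\J{(t_1+\dots+t_n)}{X}\varphi$.

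Next take any $t$ and $\forall y\varphi$, and let $X=\fv(\forall y\varphi)$. If $(\forall y\,\J{t}{Xy}\varphi)^\nu$ is true at $w$, then $(\forall y\varphi)^\nu$ is true at all worlds accessible from $w$, since the domain is constant. So
\[
\{\forall y\,\J{t}{Xy}\varphi\}\cup\{\neg\J{r}{X}\forall y\varphi\mid r\text{ a term}\}
\]
is satisfied in no fully explanatory model. It is therefore inconsistent, and again \textbf{B3} gives a single term as required.
\end{proof}

\begin{defn}[Rich skeleton]
A rooted skeleton $\skel$ is \emph{rich} if there is a p-morphism from $\langle\W,\R\rangle$ onto a full tree $T$ with $|T|\leq|\D|$.
\end{defn}

To force richness, we let the domain describe a full tree and let each world point to one of its nodes. We use a binary predicate $\sqsubseteq$ for the order, a ternary predicate $B(x,y,z)$ for `$z$ begins the $y$th branch above $x$', and a unary predicate $N(x)$ for `$x$ is the present node'. Let $x\approx y$ abbreviate $x\sqsubseteq y\wedge y\sqsubseteq x$.

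\begin{defn}[Test set]
Let $\sigma_0$ be the conjunction of the universal closures of the following classical formulas.
\begin{enumerate}[(a)]
\item $x\sqsubseteq x$, $\quad(x\sqsubseteq y\wedge y\sqsubseteq z)\to x\sqsubseteq z$, $\quad(x\sqsubseteq z\wedge y\sqsubseteq z)\to(x\sqsubseteq y\vee y\sqsubseteq x)$.
\item $\exists x(N(x)\wedge\forall y\;x\sqsubseteq y)$.
\item $\exists z(B(x,y,z)\wedge x\sqsubseteq z\wedge\neg\, z\sqsubseteq x)$.
\item $(B(x,y,z)\wedge B(x,y',z')\wedge x'\sqsubseteq z\wedge x'\sqsubseteq z')\to(x'\sqsubseteq x\vee y\approx y')$.
\end{enumerate}
The \emph{test set} $\Sigma$ consists of $\sigma_0$ and the following sentences, the last for every term $t$.
\begin{align*}
\sigma_1&=\J{p}{}\exists xN(x)\;,\\
\sigma_2&=\forall x\forall y\,\bigl(\neg\, x\sqsubseteq y\to\J{p}{\{x,y\}}(N(x)\to\J{p}{\{y\}}\neg N(y))\bigr)\;,\\
\tau_t&=\forall x\forall y\,\bigl(x\sqsubseteq y\to\J{p}{\{x,y\}}(N(x)\to\neg\,\J{t}{\{y\}}\neg N(y))\bigr)\;.
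\end{align*}
\end{defn}

\begin{pro}\label{test}\leavevmode
\begin{enumerate}
\item $\Sigma$ is satisfied in a modal model. Hence it is consistent in every $\folpb_\CS$.
\item If $\Sigma$ is satisfied at a root of a fully explanatory Fitting model, then the skeleton of that model is rich.
\end{enumerate}
\end{pro}

\begin{proof}
Part 1: Let $\W=\D=\omega^{<\omega}$, with both $\R$ and $\sqsubseteq$ the initial segment relation. Fix a bijection $e\colon\D\to\omega$. At every world let $B(a,d,z)$ hold iff $z$ is $a$ followed by $e(d)$. Let $N(a)$ hold at $w$ iff $a=w$. Then $\sigma_0$ and $\sigma_1$ are true at the root. The sentences $\sigma_2$ and $\tau_t$ together say that the world $b$ is accessible from the world $a$ exactly when $a\sqsubseteq b$, and this is true too.
\medskip

Part 2: Let $\Sigma$ be true at the root $w_0$. In what follows, $\sqsubseteq$, $\approx$ and $B$ have their interpretations at $w_0$. By (a) and (b), $T=\D/{\approx}$ is a tree, and clearly $|T|\leq|\D|$. By (c) it has no maximal node, so it is infinite. Fix $a\in\D$, and let $d$ range over representatives of the $\approx$-classes. By (c) choose $z_d$ strictly above $a$ with $B(a,d,z_d)$. If $d\neq d'$, then by (d) every common lower bound of $z_d$ and $z_{d'}$ is $\sqsubseteq a$, and in particular $z_d\not\approx z_{d'}$. So $T$ is full.

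By $\sigma_1$, at each world $w$ some $N(a)$ is true. By $\sigma_2$,
\begin{equation}\label{forth}
\text{if $w\R v$, $N(a)$ is true at $w$, and $N(b)$ is true at $v$, then }a\sqsubseteq b\;.
\end{equation}
Taking $v=w$, we see that the elements satisfying $N$ at $w$ lie in a single class $f(w)\in T$. By (\ref{forth}) again, $w\R v$ implies $f(w)\leq f(v)$.

Suppose $N(a)$ is true at $w$ and $a\sqsubseteq b$. By the sentences $\tau_t$, no formula $[t]\neg N(b)$ is true at $w$. Since the model is fully explanatory, $N(b)$ is true at some $v$ with $w\R v$, and then $f(v)$ is the class of $b$. Finally $f(w_0)$ is the root of $T$ by (b), so what we have just shown also makes $f$ onto. Thus $f$ is a p-morphism.
\end{proof}

\begin{theor}[Explanatory completeness for \folpb]\label{main}
Let $\CS$ be any constant specification and $\K$ any class of rooted skeletons. Then $\folpb_\CS$ is explanatorily complete over $\K$ if and only if both of the following hold.
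\begin{enumerate}
\item For each axiom $\psi$ there is a term $t$ such that $\J{t}{\fv(\psi)}\psi$ is provable in $\folpb_\CS$.
\item $\K$ contains a rich skeleton.
\end{enumerate}
\end{theor}

\begin{proof}
Condition 1 is necessary by Theorem~\ref{sound} and Proposition~\ref{necessary}, and condition 2 by Proposition~\ref{test}.

Suppose both hold. By Proposition~\ref{axiomsuffice} the logic is internalizing, and by \textbf{Bb} it has Barcan terms. Take $\skel\in\K$ with a root $w_0$ and a p-morphism $f$ onto a full tree $T$, where $|T|\leq|\D|$. As $f$ is monotone and onto, $f(w_0)$ is the root of $T$. Let $\Phi$ be consistent, and label $T$ as in Theorem~\ref{existence}, over a set $C$ with $|C|=|T|$. Since $\D$ maps onto $C$, Lemma~\ref{pullback} gives a witnessed explanatory labeling of $\langle\W,\R\rangle$ over $\D$ that covers $\Phi$ at $w_0$. Lemma~\ref{truthlemma} turns it into the required model.
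\end{proof}

In the countable case richness takes a more familiar form. The p-morphism in the second half of the next proof is a special case of a known fact: every countable rooted frame is a p-morphic image of the binary tree $2^{<\omega}$ \cite{BGL}.

\begin{coro}[Countable case]\label{countable}
Let $\skel$ be a rooted skeleton in which $\W$ or $\D$ is countable. It is rich iff $\D$ is infinite and there is a p-morphism from $\langle\W,\R\rangle$ onto $2^{<\omega}$.
\end{coro}

\begin{proof}
Suppose the skeleton is rich, with full tree $T$. Then $\D$ is infinite and $T$ is countable. It is enough to map $T$ p-morphically onto $2^{<\omega}$. We build the map from finite monotone partial maps $g$, beginning with the one that sends the root to the empty sequence. Any node can be added to the domain of $g$, with the value of the greatest node below it on which $g$ is defined. If $g(s)$ is defined and $\rho$ extends it, we can add a node $u>s$ given by Lemma~\ref{fresh}, with $g(u)=\rho$. Both moves preserve monotonicity. There are countably many tasks of these two kinds, and carrying them all out gives a p-morphism.

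Conversely, it is enough to map $2^{<\omega}$ p-morphically onto the full tree $\omega^{<\omega}$. Let $h\colon\omega\to\omega$ take each value infinitely often, and send $0^{n_1}1\cdots0^{n_k}1\,0^m$ to $\langle h(n_1),\dots,h(n_k)\rangle$. This map is monotone. To append $j$ to the image, complete the last block to $0^n1$ with $n\geq m$ and $h(n)=j$.
\end{proof}

Without countability, the size of the domain matters in a way that depends on the frame.

\begin{coro}\label{continuum}
Let $\langle\W,\R\rangle$ be the tree of all sequences of real numbers of countable ordinal length, and let $\folpb_\CS$ be internalizing. It is explanatorily complete over $\{\skel\}$ iff $|\D|\geq2^{\aleph_0}$.
\end{coro}

\begin{proof}
The frame is itself a full tree of cardinality $2^{\aleph_0}$, which gives one direction. For the other, let $f$ be a p-morphism onto a full tree $T$. An increasing $\omega$-sequence in $T$ is the image of one in $\W$, which has an upper bound. So it has an upper bound in $T$. Choose nodes $u_\rho\in T$, for $\rho\in2^{<\omega}$, such that $u_{\rho0}$ and $u_{\rho1}$ are incomparable and above $u_\rho$. Each infinite binary sequence determines a chain of these nodes. No two of these chains share an upper bound, since the predecessors of a node are linearly ordered. Hence $|T|\geq2^{\aleph_0}$.
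\end{proof}

The classification also has a purely modal consequence. Let \fosb\ be first-order $\mathsf{S4}$ with the Barcan Formula. We use the standard fact that a sentence is consistent in \fosb\ iff it is true at some world of a reflexive and transitive constant domain Kripke model \cite{Hughes96}. Say that \fosb\ is \emph{complete over} $\K$ if each consistent sentence is true at a root of a Kripke model with skeleton in $\K$.

\begin{coro}[Modal form]\label{modalform}
Let $\K$ be a class of rooted skeletons. Then \fosb\ is complete over $\K$ iff $\K$ contains a rich skeleton. Hence $\folpb_\CS$ is explanatorily complete over $\K$ iff it is internalizing and \fosb\ is complete over $\K$.
\end{coro}

\begin{proof}
Replacing every justification operator in $\Sigma$ by $\Box$ leaves just four sentences. In $\Sigma$ each subscript is the set of free variables of the formula that follows it. So the conjunction of these four is true at a world of a Kripke model iff $\Sigma$ is satisfied there in the associated modal model. By Lemma~\ref{modal} and Proposition~\ref{test}, the conjunction is consistent, and it can be true at a root only if the skeleton is rich.

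Conversely, let $\K$ contain a rich skeleton and let $\varphi$ be a consistent modal sentence. Form $\varphi^*$ by replacing each $\Box\psi$ with $\J{p}{\fv(\psi)}\psi$, from the inside out. Let $\Phi$ consist of $\varphi^*$ and all sentences
\[
\J{p}{}\forall\vec x\,(\J{t}{X}\psi\to\J{p}{X}\psi)\;,
\]
where $t$ is a term, $\psi$ is a formula, and $\vec x$ lists $X=\fv(\psi)$. This set is satisfied in a modal model. So it is consistent for an axiomatically appropriate $\CS$, and by Theorem~\ref{main} it is satisfied at a root of a fully explanatory model with skeleton in $\K$. In that model, for closed $\chi$, the formula $[p]\chi$ is true at a world iff $\chi$ is true at all accessible worlds. By induction on subformulas, $\varphi$ is true at the same root of the underlying Kripke model.
\end{proof}

\section{The Case Of First-Order \textsf{JT45}, And Other Logics}\label{other}

The system $\fojt_\CS$ of \cite[Section 9]{FS} has a unary operation $?$ in place of $\jb$, and in place of \textbf{Bb} it has the axiom
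\begin{center}
\textbf{B6}\qquad $\neg\J{t}{X}\varphi\to\J{{?t}}{X}\neg\J{t}{X}\varphi\;.$
\end{center}
A \emph{model for} $\fojt_\CS$ is a Fitting model meeting $\CS$ in which $\R$ is an equivalence relation and the following hold.
\begin{itemize}
\item[] \textbf{Strong Evidence} If $w\in\E(t,\varphi)$, then $\M,w\Vdash[t]\varphi$.
\item[] \textbf{$?$ Condition} $\W\setminus\E(t,\varphi)\subseteq\E({?t},\neg\J{t}{X}\varphi)$ for finite $X$ with $\pa(\varphi)\subseteq X\subseteq\D$.
\end{itemize}
In \cite{FS} the $?$ Condition is stated for $X=\pa(\varphi)$ only. We include larger $X$ because \textbf{B6} does; our models are in particular models in that sense.

Soundness for the axioms shared with \folpb\ does not involve $\jb$, and is unchanged. For \textbf{B6}, suppose a closed $\J{t}{X}\varphi$ is false at $w$. Then so is $[t]\varphi$, and hence $w\notin\E(t,\varphi)$. The $?$ Condition and Strong Evidence now make $\J{{?t}}{X}\neg\J{t}{X}\varphi$ true at $w$. A modal model whose relation is an equivalence satisfies both new conditions, since each $\E(t,\varphi)$ is then a union of equivalence classes. So, as in Lemma~\ref{modal}, it is a model for every $\fojt_\CS$. Explanatory completeness is defined as in Definition~\ref{explcomp}. A rooted skeleton now has $\R=\W\times\W$.

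The first item below is Prior's derivation of the Barcan Formula, as used in \cite[Proposition 9.1]{FS}. We check that it goes through under our weaker hypothesis.

\begin{lemma}\label{prior}
Let $L=\fojt_\CS$.
\begin{enumerate}
\item If $L$ is internalizing, then it has Barcan terms.
\item The relation $\preceq$ is symmetric.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Internalization, \textbf{A3} and \textbf{B2} give the following principle $(*)$: if $\psi\to\chi$ is in $L$ and has its free variables in $Z$, then for each term $q$ there is a term $q'$ such that $\J{q}{Z}\psi\to\J{q'}{Z}\chi$ is in $L$. Let $X=\fv(\forall y\varphi)$ and $\alpha=\forall y\,\J{t}{Xy}\varphi$. For suitable terms $q$ and $r$ the following are in $L$.
\begin{center}
\begin{tabular}{ll}
1. $\neg\J{t}{Xy}\varphi\to\neg\alpha$ & \emph{classical logic.}\\[0.1cm]
2. $\neg\J{t}{Xy}\varphi\to\J{q}{Xy}\neg\alpha$ & \emph{\textbf{B6}, and $(*)$ applied to 1.}\\[0.1cm]
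3. $\neg\J{q}{X}\neg\alpha\to\varphi$ & \emph{from 2 by \textbf{A2}, contraposition and \textbf{B1}.}\\[0.1cm]
4. $\neg\J{q}{X}\neg\alpha\to\forall y\varphi$ & \emph{from 3, since $y\notin X$.}\\[0.1cm]
5. $\neg\J{q}{X}\neg\alpha\to\J{r}{X}\forall y\varphi$ & \emph{\textbf{B6}, and $(*)$ applied to 4.}\\[0.1cm]
6. $\alpha\to\neg\J{q}{X}\neg\alpha$ & \emph{\textbf{B1} and contraposition.}\\[0.1cm]
7. $\alpha\to\J{r}{X}\forall y\varphi$ & \emph{from 5 and 6.}
\end{tabular}
\end{center}

2. Let $\Gamma\preceq\Delta$ and $[t]\varphi\in\Delta$, with $\varphi$ closed. If $[t]\varphi\notin\Gamma$, then $\neg[t]\varphi\in\Gamma^\#\subseteq\Delta$ by \textbf{B6}, which is impossible. So $[t]\varphi\in\Gamma$, and hence $\varphi\in\Gamma$.
\end{proof}

\begin{theor}[Completeness for \fojt]\label{jt45}
Let $\CS$ be any constant specification for \fojt.
\begin{enumerate}
\item Let $\skel$ be a skeleton with $\R$ an equivalence relation. Every consistent set of formulas is satisfied in a model for $\fojt_\CS$ on this skeleton iff $\D$ is infinite.
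\item Let $\K$ be a class of skeletons with $\R=\W\times\W$. Then $\fojt_\CS$ is explanatorily complete over $\K$ iff it is internalizing and some member of $\K$ has both $\W$ and $\D$ infinite.
\end{enumerate}
\end{theor}

\begin{proof}
For $L=\fojt_\CS$, the model in Lemma~\ref{truthlemma} meets $\CS$ as before. It has Strong Evidence because truth agrees with membership, and it satisfies the $?$ Condition by \textbf{B6} and Lemma~\ref{facts}.1. So item 1 follows from the arguments for (1 $\Rightarrow$ 2) and (4 $\Rightarrow$ 1) in Theorem~\ref{first}.

For item 2, suppose first that the two conditions hold, and let $\Phi$ be consistent. By Lemma~\ref{prior}.1 we may apply Theorem~\ref{existence} with $T=\omega^{<\omega}$. By Lemma~\ref{prior}.2 and transitivity, any two labels are related by $\preceq$. So we also have a witnessed explanatory labeling of the frame $\langle T,T\times T\rangle$. Any map from the infinite set $\W$ onto $T$ is a p-morphism onto this frame, and every world is a root. Lemmas~\ref{pullback} and~\ref{truthlemma} give the required model.

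Conversely, suppose the logic is explanatorily complete over $\K$. It is internalizing by Proposition~\ref{necessary}. Let $\theta_n=\exists xP_n(x)$, for distinct unary $P_0,P_1,\dots$. Consider the set consisting of the sentence describing a strict linear order with no last element, all sentences $\neg\J{t}{}\neg\theta_n$, and all sentences $\J{p}{}\neg(\theta_m\wedge\theta_n)$ with $m\neq n$. It is satisfied in a modal model with $\W=\D=\omega$ and $\R=\W\times\W$, in which $P_n$ is non-empty just at the world $n$. So it is consistent. In a fully explanatory model satisfying it at a root, the domain is infinite, each $\theta_n$ is true at some world, and no two are true at the same world. So $\W$ is infinite as well.
\end{proof}

Fitting and Salvatore expected their results to extend to other justification logics with a Barcan axiom. For extensions of \folp, with no frame condition imposed beyond reflexivity and transitivity, we can say exactly what happens.

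\begin{theor}\label{general}
Let $L$ be any logic, and call a Fitting model an \emph{$L$-model} if all members of $L$ are valid in it.
\begin{enumerate}
\item On each skeleton with an infinite domain, every consistent set of formulas is satisfied in some $L$-model.
\item Every consistent set of formulas is satisfied in a fully explanatory $L$-model iff $L$ is internalizing and has Barcan terms. In that case any rich skeleton can be used.
\end{enumerate}
\end{theor}

\begin{proof}
The argument for (1 $\Rightarrow$ 2) in Theorem~\ref{first} proves item 1. In item 2, necessity is Proposition~\ref{necessary}. Sufficiency follows from Theorem~\ref{existence} and Lemmas~\ref{pullback} and~\ref{truthlemma}, as in the proof of Theorem~\ref{main}.
\end{proof}

This locates the role of the Barcan axiom. The logic \folp\ itself, with any constant specification, is strongly complete for constant domain models. But it does not have Barcan terms, because replacing its justification terms by boxes yields theorems of first-order $\mathsf{S4}$ \cite{Artemov11}, and the Barcan Formula is not such a theorem. So \folp\ is never strongly complete for fully explanatory constant domain models.

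\section{Future Work}

Theorem~\ref{main} concerns satisfaction at a root. If a set is to be satisfied at an arbitrary world of a fixed skeleton, then the worlds that are not accessible from it must be made fully explanatory too. We have not classified the skeletons for which this can always be done.

The spare variable argument in Theorem~\ref{first} does not respect Strong Evidence. So we leave open the question of which constant specifications give every consistent \emph{sentence} of \fojt\ a fully explanatory model. Finally, the proof of Proposition~\ref{amalg} uses neither \textbf{B1} nor \textbf{B4}, while our treatment of arbitrary full trees uses both. It would be interesting to find the right analog of richness for logics that lack these axioms.

\begin{thebibliography}{99}

\bibitem{Artemov01} S.~Artemov. Explicit provability and constructive semantics. \emph{Bulletin of Symbolic Logic}, 7(1):1--36, 2001.

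\bibitem{Artemov11} S.~Artemov and T.~Yavorskaya (Sidon). First-order logic of proofs. Technical Report TR-2011005, CUNY Ph.D. Program in Computer Science, 2011.

\bibitem{BGL} G.~Bezhanishvili, D.~Gabelaia, and J.~Lucero-Bryan. Topological completeness of logics above S4. arXiv:1311.2178, 2013.

\bibitem{Fine74} K.~Fine. An ascending chain of S4 logics. \emph{Theoria}, 40:110--116, 1974.

\bibitem{Fitting05} M.~Fitting. The logic of proofs, semantically. \emph{Annals of Pure and Applied Logic}, 132:1--25, 2005.

\bibitem{Fitting14} M.~Fitting. Possible world semantics for first-order logic of proofs. \emph{Annals of Pure and Applied Logic}, 165:225--240, 2014.

\bibitem{FS} M.~Fitting and F.~Salvatore. First-order justification logic with constant domain semantics. arXiv:1808.09875, 2018.

\bibitem{Ghari16} M.~Ghari. Tableaux for first order logic of proofs. arXiv:1604.07021, 2016.

\bibitem{Hughes96} G.~E.~Hughes and M.~J.~Cresswell. \emph{A New Introduction to Modal Logic}. Routledge, 1996.

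\bibitem{Mkrtychev97} A.~Mkrtychev. Models for the logic of proofs. In \emph{Logical Foundations of Computer Science}, LNCS 1234, pages 266--275. Springer, 1997.

\bibitem{Mortimer74} M.~Mortimer. Some results in modal model theory. \emph{Journal of Symbolic Logic}, 39:496--508, 1974.

\bibitem{Shehtman18} V.~Shehtman. On Kripke completeness of some modal predicate logics with the density axiom. In \emph{Advances in Modal Logic}, volume 12. College Publications, 2018.

\bibitem{YP} T.~Yavorskaya and E.~Popova. On semantics of first-order justification logic with binding modalities. arXiv:2512.07994, 2025.

\end{thebibliography}

\end{document}
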